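# Concentration of Measure under Weighted Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling without replacement draws items one at a time, with probability proportional to weight among the items that remain. With equal weights, such samples obey the bounded-differences and convex-distance inequalities on which many generalization bounds rest. For arbitrary weights, the known tail bounds concern sums. We prove both inequalities for every choice of weights, with constants that depend on neither the weights nor the population size. For functions of the ordered sample, McDiarmid's inequality holds once the squared sensitivities are replaced by their forward maximal averages. This costs only a constant when the sensitivities decrease along the sample, and at most a logarithm otherwise. For the unordered sample, Talagrand's inequality holds with an absolute constant in one-sided form, and with a logarithm in two-sided form. One example shows that both logarithms are necessary. We also close two gaps left by Ben-Hamou, Peres and Salez: Serfling's finite-population order holds for all weights, and negative association fails even when values are ordered like the weights.

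## I. Introduction

We consider a population of $N$ items, such as agents, data points or documents, with weights $w_i>0$. The items are drawn without replacement, each draw proportional to weight. The resulting order $\sigma=(\sigma_1,\dots,\sigma_N)$ has law

$$
\mathbb P(\sigma)=\prod_{t=1}^N\frac{w_{\sigma_t}}{W_t},\qquad W_t\triangleq\sum_{s\ge t}w_{\sigma_s}. \tag{1}
$$

This is known as successive sampling, as Gumbel-top-$k$ sampling [16], and as the Plackett–Luce (PL) model. A learner sees the first $n$ draws and returns a number $f$, such as the error of a model trained in that order or the quality of a ranking.

Suppose that position $s$ affects $f$ by at most $c_s$. For independent draws, $f$ is sub-Gaussian with a variance factor of order $\sum_s c_s^2$ [9]. We ask what holds under (1) when nothing is assumed about the weights.

Two standard approaches fail. Inclusion events can be positively correlated [3], which rules out negative dependence. The order can be generated by sorting independent scores, but changing one score can shift every position.

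We show that $f$ is sub-Gaussian with a variance factor of order

$$
V(c)\triangleq\sum_{t=1}^n v_t,\qquad v_t\triangleq\max_{k\ge1}\frac1k\sum_{s=t}^{t+k-1}c_s^2, \tag{2}
$$

where $c_s=0$ for $s>n$. We then treat functions of the unordered sample, and prove matching lower bounds.

### A. Related Work

Equal weights are well understood. Sums are treated in [4]–[6], general functions of a permutation in [7], [8], and applications to transductive learning in [23]. Paulin [10] proves the convex-distance inequality for dependent variables under a Dobrushin condition, which (1) need not satisfy. Other works treat negatively dependent or specially constructed designs [11]–[15]. Table I compares these results with ours.

The closest work is that of Ben-Hamou, Peres and Salez [2]. They study sums $\sum_{s\le n}\nu(\sigma_s)$, where the values $\nu(i)$ have range $\Delta$. With $\alpha=\min_iw_i/\max_iw_i<1$, they obtain the variance factor

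$$
\Delta^2\min\left\{4n,\ \frac{1+4\alpha}{\alpha(1-\alpha)}\,N\Big(\frac{N-n}{N}\Big)^{\alpha}\right\}. \tag{3}
$$

They note that Serfling's factor for equal weights has order $\min\{n,N-n\}$, which (3) does not reach. They also leave open whether $(\nu(\sigma_s))_s$ is negatively associated when the values are ordered like the weights. Theorem 3 closes the first gap, and Section V-B answers the second question negatively.

**Table I.** Tail bounds for sampling without replacement.

| References | Sampling law | Statistic | May depend on the order |
|---|---|---|---|
| [4]–[6] | equal weights | sums | no |
| [7], [8] | equal weights | general | yes |
| [10] | Dobrushin condition | general | yes |
| [11], [12] | stochastic covering property | general | no |
| [2] | (1), any weights | sums | no |
| *this work* | (1), any weights | general | yes |

Our starting point is the treatment of federated importance sampling by Rizk, Vlaski and Sayed [1]. They draw with *sampling* probabilities, analyze with *inclusion* probabilities, and split the error into an agent layer and a data layer. Their results are mean-square bounds. We use the same split to let each selected item carry its own randomness.

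Several other tools are borrowed:

- The exponential clocks below are classical [17], as is the monotonicity of size-biased orders in Lemma 2 (see, e.g., [22]).
- Sweeps of reversible adjacent swaps appear in [21].
- Lemma 5 follows the entropy and joint-convexity argument of Wu [18].
- The passage from entropy to convex distance follows [19].
- Theorem 3 uses a coupling in the style of Hájek [20].

### B. Sampling and Inclusion Probabilities

Let $\pi_i=w_i/W_1$ be the sampling probability of item $i$. Its inclusion probability after $k$ draws is $\mathbb P(i\in S_k)$, where $S_k=\{\sigma_1,\dots,\sigma_k\}$. We need only the average of the second quantity against the first:

$$
\sum_i\pi_i\,\mathbb P(i\in S_k)=q_1+\dots+q_k,\qquad q_s\triangleq\frac{\mathbb E\,w_{\sigma_s}}{W_1}. \tag{4}
$$

Thus $q_s$ is the probability that an independent draw from $\pi$ sits at position $s$ of $\sigma$. For example, the weights $(2,1,1)$ give $q=(9,8,7)/24$. The sequence is always nonincreasing, and this is what removes the weights from our bounds.

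We write $w(R)=\sum_{i\in R}w_i$ and $R_t=\{\sigma_t,\dots,\sigma_N\}$. Two standard properties of (1) are used throughout.

**(P1)** Given $\sigma_1,\dots,\sigma_{t-1}$, the remaining sequence is a PL order of $R_t$.

**(P2)** Let $X_i$ be independent exponential clocks with rates $w_i$. Sorting them increasingly gives $\sigma$. Given $\sigma$, the $t$-th gap between rings is exponential with rate $W_t$. Deleting a fixed item from $\sigma$ leaves a PL order of the others.

It follows that moving a fixed item $y$ to the front of $\sigma$ produces the law of $\sigma$ given $\sigma_1=y$.

## II. Coupling Derivation

To measure the influence of the first draw, we compare $\sigma$ with an order $\tau$ that is forced to start with $y$. Moving $y$ to the front gives the correct law, but it pushes every earlier item one position to the right.

We cancel most of this shift beforehand. The first item is picked up and carried to the right, so that the items it passes move one position to the left. To preserve the law (1), the carried item must sometimes be put down and replaced. We mark the positions where this happens.

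> **Algorithm 1** (Carry Coupling)
>
> Draw $\sigma$ from (1) and, independently, $y$ from $\pi$.
>
> **initialize** $x_1=\sigma_1$ and mark position $1$.
>
> **for** $s=2,\dots,N$, toss a fresh coin:
> - with probability $w_{x_{s-1}}/(w_{x_{s-1}}+W_s)$, mark $s$ and set $\eta_{s-1}=x_{s-1}$, $x_s=\sigma_s$;
> - otherwise, set $\eta_{s-1}=\sigma_s$, $x_s=x_{s-1}$.
>
> Let $k$ be the position of $y$ in $\sigma$. If $k=1$, return $\tau=\sigma$. Otherwise return
> $$\tau=(y,\eta_1,\dots,\eta_{k-2},x_{k-1},\sigma_{k+1},\dots,\sigma_N).$$

If $1<s<k$ and $s$ is unmarked, then $\tau_s=\eta_{s-1}=\sigma_s$. The two orders can therefore differ only on

$$
D\triangleq\{s<k:\ s\text{ is marked}\}\cup\{k\}. \tag{5}
$$

The algorithm is used only in the proofs.

## III. Concentration Analysis

### A. Modeling Conditions

As in [1], each selected item may carry a second layer of randomness, such as an agent's local mini-batches.

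**Assumption 1.** Item $i$ carries a random variable $\xi_i$. These variables are independent of each other and of $\sigma$. We write $z_s=(\sigma_s,\xi_{\sigma_s})$.

**Assumption 2.** The statistic $f=f(z_1,\dots,z_n)$ is measurable, and any two sequences, each without repeated items, satisfy

$$
|f(z)-f(z')|\le\sum_{s=1}^n c_s\mathbf 1\{z_s\ne z'_s\}. \tag{6}
$$

### B. Martingale Recursion

Let $\bar f(\sigma)=\mathbb E[f\mid\sigma]$, and split the error into its two layers:

$$
f-\mathbb Ef=(f-\bar f)+(\bar f-\mathbb Ef).
$$

Given $\sigma$, the first term is a function of independent variables. The bounded-differences inequality [9] gives

$$
\log\mathbb E\big[e^{\lambda(f-\bar f)}\mid\sigma\big]\le\frac{\lambda^2}{8}\sum_sc_s^2. \tag{7}
$$

Using the same $(\xi_i)$ for two orders shows that $g=\bar f$ satisfies

$$
|g(\sigma)-g(\tau)|\le\sum_sc_s\mathbf 1\{\sigma_s\neq\tau_s\}. \tag{8}
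$$

It remains to study such functions $g$. We first check that the coupling has the right law.

**Lemma 1 (Law of the coupled order).** *For each $s$, the item $x_s$ has the law of $\sigma_s$. Given $y$, the order $\tau$ has the law (1) conditioned on starting with $y$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Monotonicity of the inclusion profile).** *We have $q_1\ge\dots\ge q_N$ and $\sum_sq_s=1$. Consequently, every real sequence $(a_s)$ satisfies*

$$
\sum_sq_sa_s\le\max_{k\le N}\frac1k\sum_{s\le k}a_s.
$$

*Proof.* See Appendix B. ∎

The next lemma is the main estimate. It weights each element of $D$ exponentially in the number of elements that follow it.

**Lemma 3 (Estimation of the disagreement set).** *Let $j(s)=|\{r\in D:r>s\}|$. Then*

$$
\mathbb E\sum_{s\in D}(3/2)^{j(s)}c_s^2\le4v_1+3v_2.
$$

*Proof.* See Appendix C. ∎

**Lemma 4 (Exponential moment of one draw).** *Let $g$ satisfy (8), and let $g_t=\mathbb E[g\mid\sigma_1,\dots,\sigma_t]$. If $|\lambda|\max_sc_s\le1/20$, then*

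$$
\mathbb E\big[e^{\lambda(g_t-g_{t-1})}\mid\sigma_1,\dots,\sigma_{t-1}\big]\le\exp\big(3.52\,\lambda^2(4v_t+3v_{t+1})\big).
$$

*Proof.* See Appendix D. ∎

### C. Main Theorem

Iterating Lemma 4 over $t$ gives

$$
\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le24.64\,\lambda^2V(c)\qquad\text{if }|\lambda|\max_sc_s\le1/20. \tag{9}
$$

To remove the restriction, fix $\lambda\ne0$, put $c'_s=\min\{c_s,1/(20|\lambda|)\}$, and define

$$
g(\sigma)=\min_\tau\Big\{\bar f(\tau)+\sum_sc'_s\mathbf 1\{\sigma_s\ne\tau_s\}\Big\}.
$$

This function satisfies (8) with $c'$, so (9) applies to it. Since $(c-a)_+\le c^2/(4a)$ for $a>0$,

$$
0\le\bar f-g\le\sum_s(c_s-c'_s)\le5|\lambda|\sum_sc_s^2.
$$

We also have $V(c')\le V(c)$ and $\sum_sc_s^2\le V(c)$. Together with (7), these bounds give

$$
\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\big(24.64+5+\tfrac18\big)\lambda^2V(c).
$$

This proves the following.

**Theorem 1 (Bounded differences under weighted sampling without replacement).** *Under Assumptions 1 and 2, for all positive weights, all $n\le N$, all $\lambda\in\mathbb R$ and all $u>0$,*

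$$
\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le30\lambda^2V(c),\qquad
\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp\Big(-\frac{u^2}{120\,V(c)}\Big).
$$

The factor $V(c)$ is easy to evaluate.

1. If $c_1\ge c_2\ge\cdots$, then $v_t=c_t^2$ and $V(c)=\sum_sc_s^2$, as for independent draws. This covers constant sensitivities and position-discounted ranking metrics.
2. In general, $v_t\le\sum_{s\ge t}c_s^2/(s-t+1)$, so $V(c)\le\sum_sc_s^2(1+\log s)$.
3. If $c$ is the indicator of the window $\{n-m+1,\dots,n\}$, then $v_t=m/(n-t+1)$ before the window. Hence $V(c)\le m(1+\log(n/m))$.

In the last case, $f$ also has range at most $m$. Its variance therefore obeys

$$
\operatorname{Var}f\le60\,m\min\{m,\ 1+\log(n/m)\}. \tag{10}
$$

Theorem 4 shows that this order is attained for all $m\le n$.

## IV. Unordered Samples

Empirical risks usually depend only on the set $S=S_n$. For such statistics we can allow sensitivities that depend on the sample, and we can exploit a nearly exhausted population. In this section $1\le n<N$.

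### A. Convex Distance

For $i\in S$ and $j\notin S$, let $S^{ij}=(S\setminus\{i\})\cup\{j\}$. Let $T=X_{\sigma_n}$, and define the swap rates

$$
Q(S,i,j)\triangleq w_j\,\mathbb E\big[T\,\mathbf 1\{\sigma_n=i\}\mid S\big].
$$

We write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Lemma 5 (Entropy inequality for swaps).** *The rates are reversible, that is, $\mathbb P(S)Q(S,i,j)=\mathbb P(S^{ij})Q(S^{ij},j,i)$. They satisfy*

$$
\sum_{j\notin S}Q(S,i,j)\le1,\qquad\sum_{i\in S}Q(S,i,j)=w_j\mathbb E[T\mid S]. \tag{11}
$$

*Moreover, for every real function $h$ of the sample,*

$$
\operatorname{Ent}e^{h}\le\frac12\,\mathbb E\sum_{i\in S,\,j\notin S}Q(S,i,j)\big(h(S)-h(S^{ij})\big)\big(e^{h(S)}-e^{h(S^{ij})}\big). \tag{12}
$$

*Proof.* See Appendix E. ∎

By (11), an item leaves the sample at rate at most one, while an item outside it may enter faster. This asymmetry leads to two inequalities.

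Let $\mathcal A$ be a nonempty family of $n$-element sets, and let $\mathcal C$ be the convex hull of their indicator vectors. With the Euclidean norm, define

$$
d(S)=\min_{z\in\mathcal C}\|\mathbf 1_S-z\|,\qquad d_+(S)=\min_{z\in\mathcal C}\|(\mathbf 1_S-z)_+\|.
$$

**Theorem 2 (Convex-distance inequalities).** *For all positive weights,*

$$
\mathbb P(S\in\mathcal A)\,\mathbb E\exp\Big(\frac{d_+(S)^2}{51}\Big)\le2,\qquad
\mathbb P(S\in\mathcal A)\,\mathbb E\exp\Big(\frac{d(S)^2}{51(1+\log n)}\Big)\le2. \tag{13}
$$

*Proof.* See Appendix F. ∎

For instance, let $Z=\max_{h\in\mathcal H}\sum_{i\in S}h(i)$, where $\mathcal H$ is a finite class of $[0,1]$-valued functions. Taking $\mathcal A=\{Z\le a\}$, the Cauchy–Schwarz inequality gives $Z-a\le\sqrt Z\,d_+(S)$. Hence, for $a\ge0$ and $u>0$,

$$
\mathbb P(Z\le a)\,\mathbb P(Z\ge a+u)\le2\exp\Big(-\frac{u^2}{51(a+u)}\Big).
$$

The supremum thus concentrates around its own median, whatever the size of the class.

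### B. Nearly Exhaustive Samples

The next result gives Serfling's order without any dependence on the ratio $\alpha$ in (3). It applies in particular to the sums of [2].

**Theorem 3 (Finite-population correction for all weights).** *Suppose that $|f(S)-f(S')|\le\Delta|S\setminus S'|$ for all $n$-element sets. Then*

$$
\mathbb P(|f-\mathbb Ef|\ge u)\le4\exp\Big(-\frac{u^2}{6\Delta^2\min\{n,N-n\}}\Big).
$$

*Proof.* See Appendix G. ∎

## V. Examples

### A. Stochastic Gradient Descent

Suppose that agents are visited in the order $\sigma$, and that each updates a model using its own randomness, $\theta_s=\Phi_s(\theta_{s-1};z_s)$, from a fixed $\theta_0$. Assume that $\Phi_s(\cdot\,;z)$ is $(1-\gamma_s)$-Lipschitz and that

$$
\|\Phi_s(\theta;z)-\Phi_s(\theta;z')\|\le B\gamma_s.
$$

Small projected gradient steps on smooth, strongly convex losses with bounded gradients have this form [24].

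Unrolling the recursion shows that any 1-Lipschitz function of $\theta_n$ satisfies (6) with $c_s=B\gamma_s\prod_{r=s+1}^n(1-\gamma_r)$. For $\gamma_s=1/(s+s_0)$ with $s_0\ge0$, this gives $c_s=B/(n+s_0)$. Theorem 1 then yields, for any fixed target $\theta^o$ and with probability at least $1-\delta$,

$$
\|\theta_n-\theta^o\|\le\mathbb E\|\theta_n-\theta^o\|+B\sqrt{\frac{120\log(2/\delta)}{n}}.
$$

A guarantee in expectation therefore becomes a high-probability guarantee, for any importance weights and any local sampling rule. For a constant $\gamma_s=\gamma$, the same argument gives $V(c)\le B^2\gamma(1+\log n)$.

### B. A Population that Forces the Logarithm

Take $M$ heavy items of weight $1$ and value $\nu=1$. Add $L$ light items of weight $m/L$ and value $\nu=0$. As $L\to\infty$, the number $J$ of undrawn heavy items converges, over any fixed number of draws, to the Markov chain

$$
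J\to J-1\ \text{ with probability }\frac{J}{J+m},\qquad J\to J\ \text{ otherwise}. \tag{14}
$$

The case $M=2$, $m=1$ answers the question in [2]. In the limit,

$$
\mathbb P(\nu(\sigma_s)=1)=4(2^{-s}-3^{-s}),\qquad\mathbb P(\nu(\sigma_s)=\nu(\sigma_{s+1})=1)=3^{-s}.
$$

The joint probability is at least $(4/3)^s/8$ times the product of the marginals, and this factor exceeds one at $s=8$. For large finite $L$, the variables $\nu(\sigma_8)$ and $\nu(\sigma_9)$ are therefore positively correlated, although the values are ordered like the weights. Negative association fails.

With many heavy items, these correlations accumulate.

**Theorem 4 (Necessity of the logarithms).** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) For all $1\le m\le n$, some finite population with values in $\{0,1\}$, ordered like the weights, satisfies*

$$
\operatorname{Var}\sum_{s=n-m+1}^n\nu(\sigma_s)\ge c_0\,m\min\{m,\ 1+\log(n/m)\}.
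$$

*(b) For all sufficiently large $n$, the denominator $51(1+\log n)$ in (13) cannot be replaced by $c_0\log n$.*

*Proof.* See Appendix H. ∎

## VI. Conclusion

Weighted sampling without replacement satisfies the bounded-differences, convex-distance and Serfling inequalities uniformly over the weights. Beyond constants, the only loss is a logarithm. It appears for sensitivities that grow along the sample and for the two-sided convex distance, and it cannot be removed in either case. The numerical constants have not been optimized. A convex-distance inequality for the *ordered* sample is not proved here.

## Appendix A: Proof of Lemma 1

Let $\sigma^{(s)}=(\eta_1,\dots,\eta_{s-1},x_s,\sigma_{s+1},\dots,\sigma_N)$, so that $\sigma^{(1)}=\sigma$. Let $(a,b)$ be the entries of $\sigma^{(s-1)}$ at positions $s-1$ and $s$, and let $U$ be the total weight after them. Step $s$ swaps $a$ and $b$ with probability

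$$
\frac{U+w_b}{U+w_a+w_b},
$$

and otherwise changes nothing.

By (1), the probability of this arrangement is $C/(U+w_b)$, where $C$ is unchanged by the swap. The product of the two expressions is symmetric in $a$ and $b$. Each step is therefore reversible for (1), and every $\sigma^{(s)}$ has law (1). This proves the first claim.

Now fix $y$ and $l\ge2$. The event $\{k=l\}$ equals $\{\sigma^{(l-1)}_l=y\}$. On this event, $\tau$ is $\sigma^{(l-1)}$ with $y$ moved to the front. Hence, for every order $\rho$,

$$
\mathbb P(\tau=\rho,\ k=l\mid y)=\mathbb P(\sigma\text{ with }y\text{ moved to the front equals }\rho,\ \sigma_l=y).
$$

The same identity holds for $l=1$. Summing over $l$ and using (P1) and (P2) proves the second claim. ∎

## Appendix B: Proof of Lemma 2

Fix all entries except those at positions $s$ and $s+1$. Let the two remaining items be $a$ and $b$, with $w_a\ge w_b$. The orders $(a,b)$ and $(b,a)$ have probabilities proportional to $1/(U+w_b)$ and $1/(U+w_a)$, where $U$ is the weight after position $s+1$. The heavier item thus comes first with probability at least $1/2$, so $q_s\ge q_{s+1}$.

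By (4), $\sum_sq_s=1$. With $q_{N+1}=0$, summation by parts gives

$$
\sum_sq_sa_s=\sum_kk(q_k-q_{k+1})\cdot\frac1k\sum_{s\le k}a_s.
$$

The coefficients $k(q_k-q_{k+1})$ are nonnegative and sum to one. ∎

## Appendix C: Proof of Lemma 3

*Regeneration.* The bias of the coin at step $s$ depends only on $\sigma_1,\dots,\sigma_{s-1}$ and the earlier coins. Condition on these draws and on the coins up to and including step $s$. By (P1), the remaining sequence is still a PL order of $R_s$. If $s$ is marked, then $x_s=\sigma_s$. The draws and marks from $s$ onward are then a fresh run of the procedure on $R_s$.

*A weighted count of marks.* For a run on a set $R$, define

$$
A(R)=\mathbb E\sum_lw_{\sigma_l}(3/2)^{\#\{\text{marks in }[1,l-1]\}},\qquad A(\emptyset)=0.
$$

We prove by induction on $|R|$ that

$$
A(R)\le3w(R). \tag{15}
$$

Let $r$ be the first mark after position $1$. If there is none, put $r=|R|+1$, $R_r=\emptyset$ and $W_r=0$.

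Condition on $\sigma_1=x$. Until the next mark, each step $s$ is a weighted draw from $R_s\cup\{x\}$. Indeed, it marks with probability $w_x/(W_s+w_x)$, and passes the item $i\in R_s$ with probability $w_i/(W_s+w_x)$. So $R_r$ is distributed as the set of items that follow $x$ in a PL order of $R$. By (P2), this set contains $i$ with probability $w_x/(w_x+w_i)$. Therefore

$$
\mathbb EW_r=\frac1{W_1}\sum_{x\ne i}\frac{w_x^2w_i}{w_x+w_i}=\frac1{W_1}\sum_{x<i}w_xw_i\le\frac{W_1}2.
$$

Regeneration and the induction hypothesis now give

$$
A(R)\le\tfrac32\,\mathbb E\big[W_1-W_r+A(R_r)\big]\le\tfrac32\big(W_1+2\,\mathbb EW_r\big)\le3W_1.
$$

This proves (15).

*Summing over $D$.* Given $\sigma$ and the coins, $k=l$ with probability $w_{\sigma_l}/W_1$. Since $j(k)=0$, the element $k$ contributes $\sum_sq_sc_s^2$.

If $s<k$ is marked, then $j(s)$ equals the number of marks in $[s,k-1]$. By regeneration and (15), such a position contributes at most

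$$
\frac{c_s^2}{W_1}\,\mathbb E\big[\mathbf 1\{s\text{ marked}\}A(R_s)\big]\le\frac{3c_s^2}{W_1}\,\mathbb E\big[\mathbf 1\{s\text{ marked}\}W_s\big].
$$

For $s=1$ this is $3c_1^2$. For $s\ge2$, Lemma 1 gives

$$
\mathbb E\big[\mathbf 1\{s\text{ marked}\}W_s\big]=\mathbb E\frac{w_{x_{s-1}}W_s}{w_{x_{s-1}}+W_s}\le\mathbb Ew_{x_{s-1}}=W_1q_{s-1}.
$$

The total is at most

$$
\sum_sq_sc_s^2+3c_1^2+3\sum_sq_sc_{s+1}^2\le v_1+3v_1+3v_2,
$$

where the last step uses Lemma 2. ∎

## Appendix D: Proof of Lemma 4

Let $\phi(x)=e^x-1-x$ and $\beta=e^{1/20}$. Take $a_0,\dots,a_J\in[0,1/20]$, with partial sums $A_j=a_0+\dots+a_j$. Telescoping twice and using convexity,

$$
\phi(A_J)\le\sum_ja_j(e^{A_j}-1)\le\sum_{l\le j}a_ja_le^{A_l}.
$$

For $l\le j$ we have $e^{A_l}\le\beta^{l+1}\le\beta^{1+(j+l)/2}$. The Cauchy–Schwarz inequality then gives

$$
\phi(A_J)\le\beta\Big(\sum_ja_j\beta^{j/2}\Big)^2\le\frac{\beta}{1-2\beta/3}\sum_j(3/2)^ja_j^2\le3.52\sum_j(3/2)^ja_j^2. \tag{16}
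$$

By (P1), it suffices to prove the lemma for $t=1$. Let $\Lambda(y)=\mathbb E[g\mid\sigma_1=y]-\mathbb Eg$, which has mean zero under $\pi$. Lemma 1 and the independence of $\sigma$ and $y$ give $\Lambda(y)=\mathbb E[g(\tau)-g(\sigma)\mid y]$. By (5) and (8),

$$
|\Lambda(y)|\le\mathbb E\Big[\sum_{s\in D}c_s\,\Big|\,y\Big].
$$

We have $\phi(x)\le\phi(|x|)$, and $\phi$ is increasing and convex on $[0,\infty)$. Hence

$$
\mathbb Ee^{\lambda\Lambda(y)}=1+\mathbb E\phi(\lambda\Lambda(y))\le1+\mathbb E\phi\Big(|\lambda|\sum_{s\in D}c_s\Big).
$$

Apply (16) with $a_{j(s)}=|\lambda|c_s$, and then Lemma 3. The right side is at most $1+3.52\lambda^2(4v_1+3v_2)$, which implies the claim. ∎

## Appendix E: Proof of Lemma 5

Integrating over the time at which clock $i$ rings gives

$$
\mathbb P(S)Q(S,i,j)=\int_0^\infty t\,w_iw_j\,e^{-(w_i+w(S^c))t}\prod_{l\in S\setminus\{i\}}(1-e^{-w_lt})\,dt.
$$

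This expression is unchanged when $(S,i,j)$ is replaced by $(S^{ij},j,i)$, which proves reversibility. Summing over $j$ and using $xe^{-x}\le1-e^{-x}$,

$$
\mathbb P(S)\sum_{j\notin S}Q(S,i,j)\le\int_0^\infty w(S^c)e^{-w(S^c)t}\prod_{l\in S}(1-e^{-w_lt})\,dt=\mathbb P(S).
$$

The second identity in (11) follows from the definition of $Q$.

Let $F=e^h$ and $F_t=\mathbb E[F(S)\mid\sigma_1,\dots,\sigma_t]$. The function $\Psi(a,b)=b\log(b/a)-b+a$ is jointly convex, and the martingale property gives

$$
\operatorname{Ent}F=\sum_{t=1}^n\mathbb E\,\Psi(F_{t-1},F_t).
$$

Condition on the first $t-1$ draws, and fix $j\in R_t$. Moving $j$ to position $t$ produces the conditional law given $\sigma_t=j$. This move leaves $S$ unchanged if $j\in S$, and otherwise replaces $\sigma_n$ by $j$. Jensen's inequality yields

$$
\mathbb E\,\Psi(F_{t-1},F_t)\le\mathbb E\sum_{j\notin S}\frac{w_j}{W_t}\,\Psi\big(F(S),F(S^{\sigma_nj})\big).
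$$

By (P2), $\sum_{t\le n}1/W_t=\mathbb E[T\mid\sigma]$. Summing over $t$, we obtain

$$
\operatorname{Ent}F\le\mathbb E\sum_{i,j}Q(S,i,j)\,\Psi\big(F(S),F(S^{ij})\big).
$$

Reversibility and the identity $\Psi(a,b)+\Psi(b,a)=(a-b)\log(a/b)$ give (12). ∎

## Appendix F: Proof of Theorem 2

*Effect of a swap.* Let $g=d^2$ or $g=d_+^2$. For a minimizer $z$, let $p$ be the vector $|\mathbf 1_S-z|$ or $(\mathbf 1_S-z)_+$, respectively. Then $p\in[0,1]^N$ and $\|p\|^2=g(S)$. In the one-sided case, $p$ vanishes outside $S$.

The function $g$ is the squared distance to a closed convex set, namely $\mathcal C$ or $\mathcal C-\mathbb R_+^N$. It is convex, and its gradient at $\mathbf 1_S$ has absolute entries $2p$. Also, for fixed $z$, a swap changes only two squared coordinates, each lying in $[0,1]$. Therefore

$$
g(S)-g(S^{ij})\le\min\{2,\ 2(p_i+p_j)\}. \tag{17}
$$

For $d_+$, set $K=1$ and $Y=0$. For $d$, set

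$$
K=1+\log n,\qquad Y=\sum_{j\notin S}\big(w_j\mathbb E[T\mid S]-K\big)_+.
$$

In both cases, (11) and (17) give

$$
\sum_{i,j}Q(S,i,j)\big(g(S)-g(S^{ij})\big)_+^2\le8(Kg+Y). \tag{18}
$$

*Size of $Y$.* Let $H$ consist of the $\min\{2n,N\}$ heaviest items. If $j\notin H$, then $W_t\ge nw_j$ for all $t\le n$. Hence $w_j\mathbb E[T\mid\sigma]\le1$, and $j$ contributes nothing to $Y$.

If $j\in H\setminus S$, then $T\le X_j$. Jensen's inequality gives $Y\le\mathbb E[\sum_{j\in H}(w_jX_j-K)_+\mid S]$. The variables $w_jX_j$ are independent standard exponentials, so

$$
\mathbb Ee^{Y/2}\le(1+e^{-K})^{2n}\le e.
$$

The variational inequality $\mathbb E[UF]\le\operatorname{Ent}F+\mathbb EF\log\mathbb Ee^U$ now shows that, for every positive $F$,

$$
\mathbb E[YF]\le2\operatorname{Ent}F+2\,\mathbb EF. \tag{19}
$$

This also holds in the one-sided case, where $Y=0$.

*A differential inequality.* Let $|\lambda|\le1/8$, and apply (12) with $h=\lambda g$. By reversibility, we may drop the factor $1/2$ and keep only the terms with $\delta=g(S)-g(S^{ij})>0$. Since $\delta\le2$,

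$$
\lambda\delta\big(e^{\lambda g(S)}-e^{\lambda g(S^{ij})}\big)\le e^{1/4}\lambda^2\delta^2e^{\lambda g(S)}.
$$

By (18), $\operatorname{Ent}e^{\lambda g}\le11\lambda^2\mathbb E[(Kg+Y)e^{\lambda g}]$. Using (19) and $22\lambda^2\le22/64$, we get

$$
\operatorname{Ent}e^{\lambda g}\le17\lambda^2\,\mathbb E\big[(Kg+2)e^{\lambda g}\big].
$$

Put $a=17K$, $G=g+2/K$ and $\psi(\lambda)=\log\mathbb Ee^{\lambda G}$. The last inequality reads $\lambda\psi'-\psi\le a\lambda^2\psi'$. Thus $\psi(\lambda)(1/\lambda-a)$, extended continuously at zero, is nonincreasing on $[-1/8,1/8]$.

Comparing its values at $1/(3a)$ and $-1/a$ gives $\psi(1/(3a))+\psi(-1/a)\le0$. Since $g=0$ on $\mathcal A$,

$$
\mathbb P(S\in\mathcal A)\,\mathbb Ee^{g/(3a)}\le e^{2/(aK)}\le e^{2/17}<2.
$$

Finally, $3a=51K$. ∎

## Appendix G: Proof of Theorem 3

Take $\Delta=1$, and let $\ell=\min\{n,N-n\}$. Extend $f$ to sets $B$ of any size by

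$$
f(B)=\min_{|S'|=n}\big\{f(S')+\tfrac12|B\triangle S'|\big\}.
$$

The extension agrees with $f$ on $n$-element sets. It changes by at most $1/2$ when one item is added or removed.

Choose a deterministic $t_0$ such that $B=\{i:X_i\le t_0\}$ has expected size $n$. Its indicators $I_i$ are independent. Their means $b_i$ satisfy $\sum_ib_i(1-b_i)\le\ell$.

The sets $B$ and $S$ are nested, so $|B\triangle S|=\big||B|-n\big|$. The function $g(B)=f(B)+\frac12\big||B|-n\big|$ therefore satisfies

$$
f(S)\le g(B)\le f(S)+\big||B|-n\big|,\qquad\mathbb Eg(B)\le\mathbb Ef(S)+\sqrt\ell.
$$

Flipping one indicator changes $g$ by at most one. Its Doob increments thus have the form $a_i(I_i-b_i)$, with $a_i$ predictable and $|a_i|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2\ell}$ for $0\le\lambda\le1$. Hence

$$
\mathbb P\big(f(S)-\mathbb Ef(S)\ge u\big)\le e^{\lambda\sqrt\ell+\lambda^2\ell-\lambda u}\le e^{\frac12+\frac32\lambda^2\ell-\lambda u}.
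$$

The range of $f(S)$ is at most $\ell$, so we may assume $u\le\ell$. Take $\lambda=u/(3\ell)$, and repeat the argument for $-f$. ∎

## Appendix H: Proof of Theorem 4

*Part (a).* If $n/m$ is below any fixed constant, take equal weights and give half of the items value one. As $N\to\infty$, the variance tends to $m/4$, which suffices. We may therefore assume that $n/m$ exceeds a large absolute constant.

Use the chain (14) with $M=\lfloor(n-m)/4\rfloor\ge2m$. Let $\Theta_j$ be the time at which it reaches $j$. Then

$$
\Theta_j=M-j+\sum_{i=j+1}^MG_i,
$$

where the $G_i$ are independent, $\mathbb P(G_i=g)=(1-\rho_i)\rho_i^g$ for $g\ge0$, and $\rho_i=m/(m+i)$. For $i>m$, we have $\mathbb EG_i=m/i\le1$.

Let $t$ be an integer median of $\Theta_m$. Markov's inequality gives $t\le2\,\mathbb E\Theta_m\le4M\le n-m$. Add $n-m-t$ further items of value one and weight $L$, which are drawn first in the limit $L\to\infty$. Let $J^*$ be the number of heavy items left after $n-m$ draws. In the limit,

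$$
\mathbb P(J^*\le m)=\mathbb P(\Theta_m\le t)\ge1/2. \tag{20}
$$

The generating function of $G_i$ is $\exp\big(\sum_{l\ge1}\rho_i^l(x^l-1)/l\big)$. Consequently, $\Theta_m$ is distributed as an integer variable plus an independent Poisson variable with mean

$$
\mu=\sum_{i=m+1}^M\rho_i\ge m\log\frac{M+m+1}{2m+1}.
$$

Every atom of this Poisson law is at most $\mu^{-1/2}$, so the same holds for $\Theta_m$.

Put $r=\min\{m,\lfloor\sqrt\mu/80\rfloor\}$. Since $n/m$ is large, $r\ge1$, and for an absolute $c_1>0$,

$$
r^2\ge c_1m\min\{m,\ 1+\log(n/m)\}. \tag{21}
$$

The bound on atoms gives

$$
\mathbb P(\Theta_m>t+9r)\ge\tfrac12-(9r+1)\mu^{-1/2}\ge\tfrac38.
$$

By Markov's inequality, $\Theta_m-\Theta_{m+r}=r+\sum_{i=m+1}^{m+r}G_i$ exceeds $9r$ with probability at most $1/8$. Therefore

$$
\mathbb P(J^*>m+r)=\mathbb P(\Theta_{m+r}>t)\ge1/4. \tag{22}
$$

Let $h(j)$ be the expected number of heavy draws in $m$ steps from state $j$. Run the chains from $j$ and $j+1$ with common uniform variables. Their gap stays equal to one until they merge, so $h(j+1)-h(j)$ is the probability of merging within $m$ steps. In particular, $h$ is nondecreasing.

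When the lower chain is at $i<2m$, the chains merge at the next step with probability

$$
\frac{m}{(i+m)(i+m+1)}\ge\frac1{9m}.
$$

Thus $h(j+1)-h(j)\ge1-e^{-1/9}\ge1/10$ for $j<2m$. By (20) and (22), the variance of the window sum is at least

$$
\operatorname{Var}h(J^*)\ge\frac12\cdot\frac14\cdot\Big(\frac r{10}\Big)^2.
$$

The law of the first $n$ values converges as $L\to\infty$. Half of this bound therefore holds for a large finite $L$, and (21) proves (a).

*Part (b).* Take $m=\lceil\log n\rceil$, and use the same construction with $n+m$ in place of $n$. Then $J^*$ is the number of heavy items outside $S_n$. Let $\mathcal A=\{J^*\le m\}$.

If $J^*>m+r$, choose $m+r$ heavy items outside $S_n$. Every $z\in\mathcal C$ has total mass at least $r$ on these items. By the Cauchy–Schwarz inequality and (21),

$$
d(S_n)^2\ge\frac{r^2}{m+r}\ge c_2\log n
$$

for an absolute $c_2>0$.

For large finite $L$, the probabilities in (20) and (22) are at least $1/3$ and $1/5$. Hence

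$$
\mathbb P(S_n\in\mathcal A)\,\mathbb Ee^{d(S_n)^2/\kappa}\ge\frac1{15}\,e^{c_2\log n/\kappa}.
$$

This exceeds $2$ when $\kappa=c_0\log n$ and $c_0$ is small enough. ∎
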